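# Causal Orientation with Non-iid Data: Among Regular Stationary Fields, Only Gaussian Dependence Is Reversible

Claude

*Autonomous unpublished manuscript*

When two variables are observed in time or space, can their autocorrelation reveal which is the cause? We study the model $Y(s)=F(X(s),U(s))$, $s\in\mathbb R^d$, where the noise field $U$ is independent of the field $X$. The function $F$ is only measurable, and the variables may be numbers, categories, or structured objects. We assume that the observed fields are stationary, that one of them has no purely white component, and that their finite-dimensional laws satisfy positivity, continuity, mixing, and $\chi^2$-information conditions. We prove that the conditional independencies implied by this model hold in both directions only if all dependence between $X$ and $Y$ passes through two linearly related Gaussian processes with the same covariance, and we characterize these exceptions exactly. In particular, if the fields are dependent and either variable is discrete, the direction is identified without any faithfulness or genericity assumption. For finite-valued variables with positive finite-dimensional laws and independent, stationary, stochastically continuous, mixing mechanisms, we also identify the entire causal graph and its counterfactual distributions. All results concern population distributions.

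Additional Key Words and Phrases: Causal inference, identifiability, Gaussian process, canonical correlation, structured data

## 1. INTRODUCTION

Causal inference usually treats autocorrelation as a nuisance. Flaxman et al. [2015] remove it by Gaussian process (GP) regression and then orient edges by testing residuals for independence. They also apply residual-based orientation to structured data such as text. Once observations are iid, however, every joint distribution can be generated in either causal direction [Peters et al. 2014]. Orientation then requires a restriction such as additive noise, which is difficult to interpret for a sentence or a land-cover class.

The autocorrelation itself can supply the missing asymmetry. Let $X$ and $U$ be independent Gaussian processes on the line, and put

$$Y=X+U,\qquad \operatorname{Cov}(X(0),X(t))=0.9^{|t|},\qquad \operatorname{Cov}(U(0),U(t))=0.8^{|t|}.$$

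Given $X(0)$, other values of $X$ say nothing about $Y(0)$. The reverse statement is false, because the residual $X(0)-Y(0)/2$ has covariance $(0.9^{|t|}-0.8^{|t|})/2$ with $Y(t)$. If the two covariances were equal, this asymmetry would disappear.

*Example 1.1.* Let $X(s)$ be the soil type and $Y(s)$ the vegetation type at location $s$. Suppose $Y(s)=F(X(s),U(s))$, where $U$ collects influences independent of the soil map. Given the soil at several sites, the vegetation at those sites is independent of the soil elsewhere. Could a special choice of $F$ and $U$ make the same statement true with soil and vegetation exchanged?

Under the regularity conditions of Section 4.1, the answer is no, unless the two maps are independent. More generally, the Gaussian coincidence above is the only way in which the asymmetry can disappear.

## 2. CONTRIBUTIONS

### 2.1. Approach

Our main result, Theorem 4.1, classifies the regular stationary pairs of fields that satisfy the conditional independencies of both causal directions. Linearity, additive noise, and Gaussianity all appear in its conclusion, and none is assumed. The proof has three parts:

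(1) If both directions fit, the canonical correlations between $X$ and $Y$ on finite sets of sites belong to one countable set. They also vary continuously with the sites. They are therefore constant, and equal to their values for independent sites.

(2) Counting multiplicities shows that the leading canonical variables have linear regressions on their values at other sites.

(3) These regressions force the canonical variables to be Gaussian processes related by independent additive noise. We repeat the argument until no dependence remains.

For finite alphabets, the idea in (1) combines with a count of fixed points to identify whole graphs, provided that the mechanisms are stochastically continuous (Theorem 4.5).

### 2.2. Related Work

For iid data, causal direction is identifiable in linear non-Gaussian models [Shimizu et al. 2006], by an argument resting on the Darmois–Skitovich theorem. It is also identifiable in additive and post-nonlinear models outside certain exceptional families [Hoyer et al. 2008; Zhang and Hyvärinen 2009]. Theorem 4.1 plays the role of the Darmois–Skitovich theorem for autocorrelated data and unrestricted functional forms.

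The asymmetry we use is known. It is related to the exogeneity test of Sims [1972], and versions appear for relational data [Arbour et al. 2016] and exchangeable data [Guo et al. 2023]. The last of these is closest to our work. It identifies causal graphs without functional restrictions, but assumes faithfulness, which excludes the reverse independencies by hypothesis. For exchangeable data some such hypothesis is necessary even with binary variables, since Dirichlet mixtures fit both directions [Geiger and Heckerman 1997]. For regular stationary fields, we determine exactly when the reverse independencies hold.

Nonlinear independent component analysis also exploits autocorrelation [Hyvärinen and Morioka 2017; Schell and Oberhauser 2023]. Hälvä et al. [2024] show that equal kernels are the obstruction to separating GP sources. These results require injective mixing. Chen et al. [2024] relax this to recoverability of the sources from a window of observations. We allow noise of any dimension and do not require it to be recoverable.

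Our moment calculations adapt ideas from characterizations of Gaussian processes by linear conditional means and constant conditional variances [Plucińska 1983; Bryc and Plucińska 1985; Bryc 1995]. Here both properties must be derived. Linear regressions alone do not imply Gaussianity [Bryc 2001].

## 3. BACKGROUND

Throughout, $d\ge1$ and $Z(s)=(X(s),Y(s))$, $s\in\mathbb R^d$, is a stationary field with values in a product of standard Borel spaces. The laws of $X(0)$ and $Y(0)$ are $\mu$ and $\nu$. The letters $S,T$ denote finite sets of distinct sites, ordered when necessary. We write $X_S=(X(s))_{s\in S}$, and $X$ alone denotes the entire field.

A site $t$ is *exposed* for $S$ if it lies in an unbounded connected component of $\mathbb R^d\setminus S$. When $d\ge2$, every $t\notin S$ is exposed.

### 3.1. Gaussian Processes

We write ${:}\xi_1\cdots\xi_n{:}$ for the Wick product of centered jointly Gaussian variables and use two standard facts [Janson 1997]. First, the Wick monomials in a linearly independent Gaussian family are linearly independent and span a dense subspace of its $L^2$ space. Second, if $\xi_i=\xi_i'+\xi_i''$, where the Gaussian vector $\xi'$ is $\mathcal G$-measurable and the Gaussian vector $\xi''$ is independent of $\mathcal G$, both centered, then

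$$\mathbf E[{:}\xi_1\cdots\xi_n{:}\mid\mathcal G]={:}\xi_1'\cdots\xi_n'{: }.\tag{1}$$

We also use Riesz's theorem: a measurable positive definite function on $\mathbb R^d$ agrees almost everywhere with a continuous one [Sasvári 1994].

### 3.2. Hilbert–Schmidt Measures of Dependence

Suppose $Z_S$ has a positive density $p_S$ with respect to $(\mu\otimes\nu)^{\otimes|S|}$, with marginals $p_S^X$ and $p_S^Y$. Conditional expectation from $L^2(X_S)$ to $L^2(Y_S)$ is unitarily equivalent to the integral operator with kernel

$$\kappa_S=p_S/(p_S^Xp_S^Y)^{1/2}.$$

Its singular values are the canonical correlations [Lancaster 1958]. Its squared Hilbert–Schmidt norm $\mathcal I(S)=\|\kappa_S\|_2^2$ is one plus the $\chi^2$-information between $X_S$ and $Y_S$.

We need one continuity fact. Suppose laws converge in total variation and $\mathcal G$ is a fixed $\sigma$-field. If $w$ is uniformly integrable, then $\mathbf E|\mathbf E[w\mid\mathcal G]|$ converges to its value under the limit law. The same holds for $\mathbf E|\mathbf E[w\mid\mathcal G]|^2$ if $w^2$ is uniformly integrable. Indeed, for bounded $w$ these quantities are suprema of $\mathbf E[aw]$ and $\mathbf E[2aw-a^2]$ over uniformly bounded $\mathcal G$-measurable $a$. Truncation gives the general case.

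### 3.3. Causal Models

We call the direction $X\to Y$ *admissible* if

$$Y_S\perp\!\!\!\perp X\mid X_S\quad\text{for every }S.\tag{2}$$

This holds whenever $Y(s)=F(X(s),U(s))$ for a measurable $F$ and a field $U$ independent of $X$. Such a model excludes hidden confounding and effects that spill over between sites. It leaves the function, the noise space, and the autocorrelation of the noise unrestricted. If $Y\to X$ is not admissible, no backward model of this kind exists.

## 4. THEORETICAL DEVELOPMENT

### 4.1. When Both Directions Are Admissible

We call the stationary pair $(X,Y)$ *regular* if it satisfies four conditions.

**Autocorrelation.** For every $S$ and every nonzero $\varphi\in L^2(X_S)$, there is a $T$ disjoint from $S$ with $\mathbf E[\varphi\mid X_T]\ne0$. By symmetry, this may instead be assumed for $Y$.

**Positivity.** Each $p_S$ exists and is positive almost everywhere.

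**Continuity and Mixing.** The density $p_S$ is continuous in $L^1$ as a function of the distinct sites, and $p_{S\cup t}\to p_S\otimes p_{\{0\}}$ in $L^1$ as $|t|\to\infty$.

**Finite Information.** The quantity $\mathcal I(S)$ is finite and continuous in the distinct sites, and $\mathcal I(S\cup t)\to\mathcal I(S)\mathcal I(\{0\})$ as $|t|\to\infty$.

The first condition says that no feature of $X$ is pure white noise. It allows a nugget, and none of the conditions requires continuous sample paths. Section 5 verifies them for broad classes of models.

THEOREM 4.1. *Let $(X,Y)$ be a regular stationary pair on $\mathbb R^d$, $d\ge1$. Both directions are admissible if and only if there are $k\in\{0,1,\ldots,\infty\}$, a diagonal matrix $\rho$ with entries in $(0,1)$, and measurable $\mathbb R^k$-valued features $\xi(s)=f(X(s))$ and $\eta(s)=g(Y(s))$ such that:*

*(i) $\eta=\rho\xi+(I-\rho^2)^{1/2}N$, where $\xi$ and $N$ are independent centered Gaussian fields with the same covariance $K$, with $K(0)=I$ and $K(t)\rho=\rho K(t)$ for all $t$;*

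*(ii) $X\perp\!\!\!\perp Y\mid\xi$ and $X\perp\!\!\!\perp Y\mid\eta$;*

*(iii) $X_S\perp\!\!\!\perp\xi\mid\xi_S$ and $Y_S\perp\!\!\!\perp\eta\mid\eta_S$ for every $S$.*

The case $k=0$ means that $X$ and $Y$ are independent.

COROLLARY 4.2. *Let $(X,Y)$ be regular and dependent. If $X(0)$ or $Y(0)$ has an atom, or if $p_{\{0\}}$ is bounded, then at most one direction is admissible.*

PROOF. Otherwise $k\ge1$. Then $f_1(X(0))$ and $g_1(Y(0))$ are standard normal, so neither variable has an atom. Their joint density relative to the product of their marginals is unbounded. It is a conditional average of $p_{\{0\}}$, which must therefore be unbounded too. □

### 4.2. Canonical Correlations Cannot Move

In this subsection and the next, the pair is regular and both directions are admissible. Define $C:L^2(X)\to L^2(Y)$ by $C\varphi=\mathbf E[\varphi\mid Y]$, and put $A=C^*C$. Admissibility says that $C$ maps $L^2(X_S)$ into $L^2(Y_S)$ and that $C^*$ maps $L^2(Y_S)$ into $L^2(X_S)$. Hence

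$$C\,\mathbf E[\varphi\mid X_S]=\mathbf E[C\varphi\mid Y_S],\qquad A\,\mathbf E[\varphi\mid X_S]=\mathbf E[A\varphi\mid X_S].\tag{3}$$

The restriction $A_S$ of $A$ to $L^2(X_S)$ is compact. List the positive eigenvalues of $A_{\{0\}}$ as $1=\lambda_0>\lambda_1\ge\cdots$. The first inequality is strict because an eigenfunction with eigenvalue one is a function of both $X(0)$ and $Y(0)$, and so is constant by Positivity.

LEMMA 4.3. *If $|S|=n$, the positive eigenvalues of $A_S$, counted with multiplicity, are the products $\lambda_{j_1}\cdots\lambda_{j_n}$.*

PROOF. Suppose $A_S\varphi=\lambda\varphi$ with $\varphi\ne0$. Autocorrelation gives a $T$ disjoint from $S$ and a bounded $\psi$ with $\mathbf E[\varphi\,\psi(X_T)]\ne0$. By continuity we may take $T\subset\mathbb Q^d$. By (3), $\mathbf E[\varphi\mid X_T]$ is an eigenfunction of $A_T$ with eigenvalue $\lambda$. Thus the eigenvalues of all the $A_S$ lie in one countable set.

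As the sites converge to a configuration of distinct sites, $\kappa_S$ converges in measure and its $L^2$ norm converges to that of the limit. It therefore converges in $L^2$. Similarly, $\kappa_{S\cup t}\to\kappa_S\otimes\kappa_{\{0\}}$ in $L^2$ as $|t|\to\infty$.

It follows that the $j$th largest eigenvalue of $A_{S\cup t}$ is continuous in $t$ and has countable range. It is constant on each component of $\mathbb R^d\setminus S$. For exposed $t$, it equals the $j$th eigenvalue of $A_S\otimes A_{\{0\}}$. Any finite set can be ordered so that each site is exposed for its predecessors, and induction completes the proof. □

### 4.3. From Linear Regressions to Gaussian Processes

Let $f_1,\ldots,f_k$ be finitely many orthonormal eigenfunctions of $A_{\{0\}}$, with eigenvalues $\rho_a^2\in(0,1)$. Define

$$\xi_a(s)=f_a(X(s)),\qquad \eta_a(s)=\rho_a^{-1}C\xi_a(s)=g_a(Y(s)),$$

$$N=(I-\rho^2)^{-1/2}(\eta-\rho\xi),\qquad M=(I-\rho^2)^{-1/2}(\xi-\rho\eta).$$

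Then $\mathbf E[N(s)\mid X]=0$ and $\mathbf E[M(s)\mid Y]=0$. We call the family *linear* if $\mathbf E[\xi(t)\mid X_S]$ is a linear function of $\xi_S$ for all $t$ and $S$.

PROPOSITION 4.4. *For a linear family, each $W\in\{\xi,\eta,N,M\}$ is a Gaussian field satisfying $W\perp\!\!\!\perp Z_S\mid W_S$ for every $S$. These fields have the same covariance $K$, which commutes with $\rho$. Moreover, $N\perp\!\!\!\perp X$ and $M\perp\!\!\!\perp Y$.*

PROOF. **Step 1: Residuals.** Put $K(t-s)=\mathbf E[\xi(t)\xi(s)^\top]$. Eigenfunctions of $A$ with different eigenvalues are orthogonal, so $K$ commutes with $\rho$. The definitions then show that all four fields have covariance $K$. This covariance is continuous away from zero and tends to zero at infinity.

The covariance matrix of $\xi_S$ is nonsingular. Indeed, by Positivity, a linear relation among its entries would also hold for independent sites, where the entries are orthonormal.

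By (2), $\mathbf E[\xi(t)\mid Z_S]=\mathbf E[\xi(t)\mid X_S]$, and the corresponding identity holds for $\eta$. By (3), the two regressions have the same coefficients. Thus, for each $W$,

$$\mathbf E[W(t)\mid Z_S]\text{ is the linear projection of }W(t)\text{ on }W_S.\tag{4}$$

Let $\Gamma(t,s)$ be the covariance of the resulting residuals. For $t\notin S$, set

$$e_t=e_t^S=\Gamma(t,t)^{-1/2}\big(W(t)-\mathbf E[W(t)\mid Z_S]\big).$$

For distinct $s,t\notin S$, let $R=\mathbf E[e_te_s^\top]$. Nonsingularity gives $\|R\|<1$, and (4) gives

$$\mathbf E[e_t\mid Z_{S\cup s}]=Re_s,\qquad \mathbf E[e_s\mid Z_{S\cup t}]=R^\top e_t.\tag{5}$$

**Step 2: For fixed $S$ and $s\notin S$, the matrix $R$ is invertible for all $t\ne s$ near $s$.** Apply Riesz's theorem to $v^*Kv$ for $v\in\mathbb C^k$. By polarization, $K$ agrees away from zero with a continuous function. Hence $\Gamma$ agrees off the diagonal with a continuous kernel $\Gamma^c$ on $(\mathbb R^d\setminus S)^2$.

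The kernel $\Gamma^c$ is positive semidefinite. To see this, replace each site in a quadratic form by an average over $n$ distinct nearby sites. The diagonal then contributes $O(1/n)$.

Suppose $v^\top\Gamma^c(s,s)v=0$ for some $v\ne0$. Cauchy–Schwarz gives $v^\top\Gamma(s,t)=0$ for all $t\notin S\cup s$. The nonzero variable $v^\top(\xi(s)-\mathbf E[\xi(s)\mid X_S])$ is then uncorrelated with $\xi$ outside $S\cup s$. By linearity, its conditional mean given $X_T$ vanishes for every $T$ disjoint from $S\cup s$. This contradicts Autocorrelation. So $\Gamma^c(s,s)$ is invertible, and the claim follows by continuity.

**Step 3: Exposed sites.** Let $V_t=\mathbf E[e_te_t^\top\mid Z_S]$. Evaluating $\mathbf E[e_te_s^\top\mid Z_S]$ with each identity in (5) gives

$$V_tR=RV_s.\tag{6}$$

Since $V_s$ and $V_t$ are symmetric, $R^\top R$ commutes with $V_s$. If $R$ is invertible, it follows that $V_t=OV_sO^\top$, where $O$ is the orthogonal polar factor of $R$. By Step 2, all the $V_t$ in one component of $\mathbb R^d\setminus S$ are therefore conjugate by deterministic orthogonal matrices.

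As $|t|\to\infty$, we have $e_t-W(t)\to0$ in $L^2$. Mixing and Section 3.2 then give $V_t\to I$ in $L^1$. Consequently,

$$V_t=I\quad\text{for exposed }t.\tag{7}$$

Now take $W=N$ and put $m_t=\mathbf E[e_t\mid X,Y_S]$. By (2), $m_t=\mathbf E[e_t\mid Z_S,X(t)]$. Using (5),

$$\mathbf E[m_tm_s^\top]=\mathbf E[e_tm_s^\top]=R\,\mathbf E[m_sm_s^\top].$$

By symmetry, this also equals $\mathbf E[m_tm_t^\top]R$. Thus $\mathbf E|m_t|^2$ is locally constant in $t$. By Section 3.2, its limit at infinity is $\mathbf E|\mathbf E[N(0)\mid X(0)]|^2=0$. Hence, for $W=N$,

$$\mathbf E[e_t^S\mid X,Y_S]=0\quad\text{for exposed }t.\tag{8}$$

The same holds for $M$ with $X$ and $Y$ exchanged.

**Step 4: Uniform moment bounds.** Every $t\ne s$ is exposed for $\{s\}$, so (8) gives $\mathbf E[N(t)\mid X,Y(s)]=K(t-s)N(s)$. Let $\Sigma(s)=\mathbf E[N(s)N(s)^\top\mid X]$, which is a function of $X(s)$ by (2). Conditioning in either order yields

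$$\mathbf E[N(t)N(s)^\top\mid X]=K(t-s)\Sigma(s)=\Sigma(t)K(t-s).$$

For $t$ near $s$, Step 2 makes $K(t-s)$ invertible. Then $\Sigma(s)$ is a function of both $X(s)$ and $X(t)$. By Positivity it is constant, and so equals $I$. Thus $N$ has conditional covariance $K$ given $X$. Likewise, $M$ has conditional covariance $K$ given $Y$.

Let $a$ be a unit-variance linear combination of values of $\xi$, using only coordinates whose entries in $\rho$ equal a common $r$. Let $b$ be the same combination of $\eta$. We have shown that

$$\mathbf E[(b-ra)^2\mid X]\le1,\qquad \mathbf E[(a-rb)^2\mid Y]\le1.$$

Put $\delta=\min(r,1-r)/2$. If $|a|>x$ and $|b-ra|\le\delta x$, then $\delta x<|b|\le(1-\delta)|a|$, and hence $|a-rb|>\delta x$. Applying Chebyshev's inequality conditionally, twice, gives

$$\big(1-(\delta x)^{-2}\big)P(|a|>x)\le(\delta x)^{-2}P(|b|>\delta x).$$

The same bound holds with $a$ and $b$ exchanged. Iteration gives $P(|a|>x)+P(|b|>x)\le c_{j,r}x^{-2j}$ for every $j$ and $x\ge1$. Summing over the finitely many orthogonal blocks, every moment of a unit-variance linear combination of values of $W$ is bounded, uniformly in the sites and coefficients.

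**Step 5: Equation (7) holds at every $t\notin S$.** Only $d=1$ remains. Choose distinct $t_1,\ldots,t_n$ in the component containing $t$, and let $x_i$ be the standardized residual of $W(t_i)$ given the sites $S\cup\{t_1,\ldots,t_{i-1}\}$. The entries of $x_1,\ldots,x_n$ are orthonormal.

The matrix $R_i=\mathbf E[x_ie_{t_i}^\top]$ is invertible by nonsingularity. We have $\mathbf E[x_i\mid Z_{S\cup t_i}]=R_ie_{t_i}$. Also, $e_{t_i}-R_i^\top x_i$ depends only on the sites used to center $x_i$. Therefore

$$\mathbf E[x_ix_i^\top\mid Z_S]\,R_i=\mathbf E[x_ie_{t_i}^\top\mid Z_S]=R_iV_{t_i}.$$

As in Step 3, we may rotate each $x_i$ deterministically so that $\mathbf E[x_ix_i^\top\mid Z_S]=V_t$. For a unit vector $v$, the variable $q=\sum_i(v^\top x_i)^2$ then satisfies

$$\mathbf E[q\mid Z_S]=n\,v^\top V_tv.$$

Order all $n+|S|$ sites from left to right, and let $\epsilon_j$ be the successive standardized residuals. By (4) and (7), each $\epsilon_j$ has mean zero and covariance $I$ given $Z$ at the preceding sites. We can write $q=\epsilon^\top\Pi\epsilon$ for a deterministic orthogonal projection $\Pi$. Hence

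$$q-\mathbf Eq=\sum_j\Big(\epsilon_j^\top\Pi_{jj}\epsilon_j-\operatorname{tr}\Pi_{jj}+2\epsilon_j^\top\sum_{i<j}\Pi_{ji}\epsilon_i\Big).$$

The summands are martingale differences. Each entry of the inner sum is a linear combination of values of $W$ with variance at most one. Step 4 therefore bounds the second moments of the summands uniformly. It follows that

$$n^2\operatorname{Var}(v^\top V_tv)\le\operatorname{Var}(q)=O(n).$$

Thus $V_t$ is deterministic and equals its mean $I$.

**Step 6: Gaussianity.** Let $\gamma_j$ be the $j$th moment tensor of a standard Gaussian vector. Fix $n\ge3$ and suppose that $\mathbf E[e_t^{\otimes j}\mid Z_S]=\gamma_j$ for all $j<n$, all $S$, and all $t\notin S$. This holds for $n=3$ by the preceding steps.

Put $B_t=\mathbf E[e_t^{\otimes n}\mid Z_S]-\gamma_n$. Given $s\notin S$, choose $t$ with $R$ invertible, and write $R_{[i]}$ for $R$ acting on the $i$th tensor index. Given $Z_{S\cup s}$, the moments of $e_t$ below order $n$ are those of $\mathcal N(Re_s,I-RR^\top)$. The symmetric statement holds given $Z_{S\cup t}$.

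For $1\le j<n$, evaluate $\mathbf E[e_t^{\otimes j}\otimes e_s^{\otimes(n-j)}\mid Z_S]$ in these two ways and subtract its Gaussian value. Only terms of degree $n$ remain, so

$$R_{[1]}\cdots R_{[j]}B_s=R_{[j+1]}^\top\cdots R_{[n]}^\top B_t.$$

Comparing $j=1$ with $j=2$ gives $R_{[1]}(I-R^\top R)_{[2]}B_s=0$. Both factors are invertible, so $B_s=0$.

The Gaussian law is determined by its moments. Hence $e_t$ is standard Gaussian given $Z_S$. Adding sites one at a time shows that $W$ is Gaussian and that $W\perp\!\!\!\perp Z_S\mid W_S$.

**Step 7: Independence of the noise.** Take $W=N$. Let $\varphi$ be a bounded function of finitely many values of $X$, and put $w=\mathbf E[\varphi\mid N]$. By Step 6, $w$ is a function of $N_S$ for some $S$. We show that a site can be deleted whenever $S$ is nonempty.

Choose $u\in S$ and put $S_0=S\setminus\{u\}$. Choose $u'$ near $u$ so that $R=\mathbf E[e_u^{S_0}(e_{u'}^{S_0})^\top]$ is invertible. If $d=1$, take $u=\max S$ and $u'<u$. Then $u$ is exposed for $S_0\cup u'$.

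The vector $\zeta=e_u^{S_0}-Re_{u'}^{S_0}$ is a nondegenerate Gaussian vector independent of $N_{S_0\cup u'}$. By (8),

$$\mathbf E[w\zeta\mid N_{S_0\cup u'}]=\mathbf E[\varphi\zeta\mid N_{S_0\cup u'}]=0.$$

Fix $N_{S_0}$ and regard $w$ as a function of $e_u^{S_0}$. The last display says that the gradient of $z\mapsto\mathbf Ew(z+\zeta)$ vanishes at $z=Re_{u'}^{S_0}$. This vector has full support, so the gradient vanishes everywhere. Gaussian convolution is injective on bounded functions, and hence $w$ depends only on $N_{S_0}$.

Repeating the deletion shows that $w$ is constant. Thus $N\perp\!\!\!\perp X$, and symmetrically $M\perp\!\!\!\perp Y$. □

### 4.4. Exhausting the Dependence

PROOF OF THEOREM 4.1. Suppose both directions are admissible. We construct increasing linear families, starting with the empty one.

For a linear family, Proposition 4.4 and (1) show that $C$ sends each Wick monomial in $\xi$ to the corresponding monomial in $\eta$, multiplied by the product of its $\rho_a$'s. The same holds for $C^*$ in reverse. Thus $L^2(\xi_S)$ is invariant under $A$. Counting monomials, its eigenvalues are the $|S|$-fold products of the eigenvalues on $L^2(\xi(0))$.

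If $A$ vanishes on $L^2(X(0))\ominus L^2(\xi(0))$, we stop. Otherwise let $\lambda>0$ be its largest eigenvalue there, and let $h_1,\ldots,h_r$ be an orthonormal basis of that eigenspace.

By Lemma 4.3, the positive eigenvalues on $L^2(X_S)\ominus L^2(\xi_S)$ are the products with at least one factor from $L^2(X(0))\ominus L^2(\xi(0))$. Such a product equals $\lambda$ only if that factor is $\lambda$ and all other factors are $\lambda_0=1$. The multiplicity of $\lambda$ is therefore exactly $r|S|$.

The $r|S|$ functions $h_b(X(s))$, $s\in S$, belong to this eigenspace, because

$$\mathbf E[h_b(X(s))\mid\xi]=\mathbf E[h_b(X(s))\mid\xi(s)]=0.$$

They are linearly independent by Positivity, so they span it. By (3), $\mathbf E[h_b(X(t))\mid X_S]$ also belongs to it. Adjoining $h_1,\ldots,h_r$ therefore gives another linear family.

Successive values of $\lambda$ decrease strictly. If the construction continues forever, compactness forces them to zero. For the union of all the families, $A$ thus vanishes on $L^2(X(0))\ominus L^2(\xi(0))$. Lemma 4.3 shows that it also vanishes on every $L^2(X_S)\ominus L^2(\xi_S)$.

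Hence $C$ has range in $L^2(\eta)$ and $C^*$ has range in $L^2(\xi)$. This is (ii). Statements (i) and (iii) follow by applying Proposition 4.4 to each finite family.

Conversely, assume (i)–(iii), and let $\psi$ be bounded. By (ii) and (iii), $\mathbf E[\psi(Y_S)\mid X,\eta]$ is a function $\tilde\psi(\eta_S)$. By (ii) and (i), $\mathbf E[\tilde\psi(\eta_S)\mid X]$ is a function of $\xi_S$. Thus $X\to Y$ is admissible. The law in (i) is symmetric in $\xi$ and $\eta$, so $Y\to X$ is admissible as well. □

### 4.5. Causal Graphs for Categorical Data

Let $V=(V_1,\ldots,V_p)$ take values in a finite product $\mathcal V=\prod_j\mathcal V_j$. We write its structural equations as

$$V_j(s)=F_{j,s}(V(s)),$$

where $F_{j,s}:\mathcal V\to\mathcal V_j$ is a random function that absorbs the noise. There is an edge $i\to j$ if $F_{j,0}$ depends on coordinate $i$ with positive probability. We assume that this graph is acyclic.

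THEOREM 4.5. *Suppose that the fields $(F_{j,s})_s$ are mutually independent, stationary, and continuous in probability, and that $F_{j,0}$ and $F_{j,t}$ become independent as $|t|\to\infty$. Suppose that every configuration of $V$ at finitely many distinct sites has positive probability. Then two such models with the same observed law have the same graph and the same law of every field $(F_{j,s})_s$. In particular, they have the same interventional and counterfactual distributions.*

PROOF. Let $J$ be a set of nodes closed under taking parents in the first model, and let $J'$ be such a set in the second. Let $P$ and $P'$ be conditional expectation given the fields $V_J$ and $V_{J'}$, respectively, and put $Q=PP'P$.

Let $\pi_s:\mathcal V\to\mathcal V$ keep the coordinates in $J$ and regenerate the others using fresh mechanisms from the first model. Then

$$(P\varphi)(v_S)=\mathbf E\,\varphi\big((\pi_sv_s)_{s\in S}\big).$$

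The second model represents $P'$ in the same way. Thus $Q$ preserves $L^2(V_S)$, which by positivity consists of all functions on $\mathcal V^S$.

The trace of composition with a map is its number of fixed points. Since $P$ is idempotent, we obtain, for $\ell\ge1$,

$$\operatorname{tr}\big(Q^\ell|_{L^2(V_S)}\big)=\mathbf E\prod_{s\in S}n_\ell(s).\tag{9}$$

Here $n_\ell(s)$ counts the fixed points of an alternating composition of $2\ell$ independent regeneration maps at $s$.

Continuity in probability makes $L^2(V)$ separable, so the self-adjoint operator $Q$ has countably many eigenvalues. By (9), $\mathbf E[n_\ell(0)n_\ell(t)]$ takes countably many values for $t\ne0$. It is continuous, and therefore constant along each ray. Its limits at zero and infinity are $\mathbf E[n_\ell(0)^2]$ and $(\mathbf En_\ell(0))^2$. Hence $n_\ell(0)$ is a deterministic integer.

The one-site eigenvalues of $Q$ lie in $[0,1]$, and all their power sums are integers. They must all be zero or one, since otherwise these sums would decrease strictly forever. The eigenspace for one consists of the functions of $v_{J\cap J'}$. Call its dimension $m$.

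Equation (9) now gives trace $m^{|S|}$ for $Q$ on $L^2(V_S)$. The functions of $V_{J\cap J',S}$ already account for this trace. Thus $Q$ is the projection onto those functions, and

$$V_{J,S}\perp\!\!\!\perp V_{J',S}\mid V_{J\cap J',S}.\tag{10}$$

Fix a topological order for each model, and let $B$ and $B'$ be the two sets of predecessors of $j$. Apply (10) to $(B\cup j,B')$ and to $(B,B'\cup j)$. The conditional law of $V_{j,S}$ is then the same given $V_{B,S}$, given $V_{B\cap B',S}$, or given $V_{B',S}$.

Consequently, for any inputs $v_s\in\mathcal V$, the law of $(F_{j,s}(v_s))_{s\in S}$ agrees in the two models. Replace each site by $|\mathcal V|$ distinct nearby sites, one for each input, and let them coalesce. Continuity in probability gives equality of the laws of $(F_{j,s})_{s\in S}$. These laws determine the edges. □

## 5. EXAMPLES

### 5.1. Spatial and Time Series Data

Let $G=G^c+\epsilon$ be a vector-valued Gaussian field. Suppose that $G^c$ is stationary, has nonsingular finite-dimensional laws, and has a continuous covariance tending to zero. Let $\epsilon$ be independent iid Gaussian noise, possibly zero. Independent Matérn or squared exponential GPs with nuggets are examples.

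PROPOSITION 5.1. *Let $Z(s)=h(G(s))$ for a measurable $h$, and suppose that the law of $Z(0)$ is equivalent to $\mu\otimes\nu$. Then $Z$ is regular in each of the following cases:*

*(a) $X$ or $Y$ takes finitely many values;*

*(b) $Y=F(X)+U$, where $F$ is bounded and $U$ is a subvector of $G$ independent of the field $X$;*

*(c) $h$ is linear.*

PROOF. The law of $G_S$ is equivalent to the product of its one-site laws. It is continuous in total variation and factorizes as a site recedes. These properties pass to $Z$, giving Positivity and Continuity and Mixing.

For nonzero $\varphi\in L^2(X_S)$, put $\bar\varphi=\mathbf E[\varphi\mid G^c]$. By (1) and nonsingularity, $\bar\varphi\ne0$. As $t\to0$ with $t\neq 0$,

$$\mathbf E[\varphi(X_S)\varphi(X_{S+t})]\longrightarrow\mathbf E\bar\varphi^2>0.$$

This gives Autocorrelation.

Finally, $\mathcal I(S)=\mathbf EL_S$ with $L_S=p_S/(p_S^Xp_S^Y)$, so uniform integrability of $L_S$ implies Finite Information. In (a), $L_S$ is at most the reciprocal of the smallest configuration probability of the finite-valued field. In (b), comparing shifted Gaussian densities gives $L_S\le\exp(c(1+|Y_S|))$. Both bounds are uniform along the required limits. In (c), $\mathcal I(S)=\prod_i(1-r_i^2)^{-1}$, where the $r_i<1$ are the linear canonical correlations, and the limits follow from convergence of the covariance matrices. □

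### 5.2. Categorical and Textual Data

In case (a), dependent fields admit at most one causal direction, whatever the map $h$. This answers Example 1.1 for categories generated from latent GPs. It also covers a label paired with an image, or texts of bounded length indexed by time or place, whenever the hypotheses of Proposition 5.1 hold. No addition operation or choice of kernel on the objects is needed. The result does not apply to an iid corpus of sentence pairs.

### 5.3. Data Outside the Assumptions

Three examples show why assumptions of the first three kinds are needed.

(1) If the pairs $Z(s)$ are iid, both directions are admissible for every one-site law. Autocorrelation fails. Successful pre-whitening therefore removes the asymmetry studied here.

(2) Assign iid pairs with nonatomic marginals to the cells of a Poisson–Voronoi mosaic. Both $X_S$ and $Y_S$ reveal which sites share a cell, so both directions are admissible. The densities required by Positivity do not exist.

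(3) Let $X$ be a binary field. Toss one coin to decide whether $Y$ equals $X$ everywhere or is an independent copy. Both directions are admissible, and mixing fails.

We do not know whether Finite Information can be removed.

## 6. CONCLUSION

For regular stationary fields, with mechanisms acting at the same site and noise independent of the cause, causal direction is identifiable outside one explicitly described Gaussian family. That family contains no dependent pair with a discrete variable. Under the assumptions of Theorem 4.5, the observed law of categorical data determines the complete causal model.

These are identification results, and we have not established error rates for tests of (2). The proofs require the sites to vary continuously, so they do not cover data confined to a fixed lattice or network. It remains open to extend the graph theorem to nuggets and continuous variables, and to allow spillover or hidden confounding.
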